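# NECESSARY AND SUFFICIENT SECOND-ORDER CONDITIONS FOR CONTROL PROBLEMS WITH MULTIPOINT STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic growth is characterized for smooth control problems whose cost or constraints contain maxima over $s$ of expressions $g(s_1,\dots,s_d,x(s_1),\dots,x(s_d))$. The model case is the diameter of the trajectory. We assume that the reference control is continuous and unconstrained, the linearized endpoint equations are surjective, the maxima are attained at interior points, and $g$ satisfies a first-order inward pointing condition in each of its times. For necessity we also require either quadratic decay away from the contact set, or a twist condition together with linear independence. The envelope term is then an explicit quadratic form in the state variation and its derivative at different times. The resulting condition holds on the whole $L^2$ critical cone, allows nonunique multipliers, and determines the best growth constant. An example shows that, without the additional requirement, second derivatives along the contact set do not determine optimality.

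## 1. INTRODUCTION

Páles and Zeidan [13] derived second-order necessary conditions for control problems in which the cost and the state constraints have the form
$$\max_s\, g(s_1,\dots,s_d,x(s_1),\dots,x(s_d)).$$
The diameter of the trajectory is one of their examples. Their inequality contains, besides the usual second variation, an envelope term of the kind discovered by Kawasaki [10]. This term is defined by a lower limit, has to be assumed finite, and has no matching sufficient condition. What the correct second variation of such a problem is was thus left open.

For $d=1$ much is known. Conditions without a gap were obtained by Bonnans and Hermant [4], [5], and in Pontryagin form by Bonnans, Dupuis and Pfeiffer [2], [3]. For constraints of first order their envelope term vanishes, which reflects the polyhedricity of obstacle constraints in $H^1$ (see [12], [17]). For $d\ge2$ this mechanism fails, and the general theories do not supply the answer. The formula of Bonnans, Cominetti and Shapiro [1] for semi-infinite programs needs variations that are smooth in the index $s$, whereas ours are only in $H^1$. The curvature functional of Christof and Wachsmuth [8] is exact, but has to be computed in each problem. First-order theories of two-point constraints in geometry and elasticity are given in [6], [16]. We know of no earlier characterization of quadratic growth for $d\ge 2$.

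The purpose of this paper is to give one. Let $a$ be the constraint function along the reference trajectory, $b$ its first variation, and $\mu$ a multiplier. We show that the term to be added to the second variation is
$$\int\big\langle(-\nabla^2a)^\dagger\nabla b,\nabla b\big\rangle\,d\mu ,$$
where $\dagger$ denotes the Moore–Penrose inverse. For $d=2$ and $a_{st}\neq0$ it equals $-\int b_sb_t/a_{st}\,d\mu$. The integrand has the shape familiar from [1]. Here, however, it exists only almost everywhere, and the integral is of the same differential order as the Legendre term.

Our setting is narrower than that of [13] in several respects. The data are $C^2$, the reference control is continuous, and there are no mixed constraints. The endpoint equations are nondegenerate, and all contacts are interior and of first order in each time. Necessity requires in addition one of two conditions. The first is quadratic decay of $a$ away from the contact set, and needs no linear independence. The second is twist with linear independence, and needs no assumption on junction points or on the rate of decay.

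In Section 2 we prove that a strengthened minimum principle forces the control to be Lipschitz and the marginals of all multipliers to be bounded. This gives the integral above a meaning. Section 3 contains the main step, an upper estimate of the envelope effect along approximate multipliers. The optimality conditions are proved in Section 4. In Section 5 we apply them to the diameter of a simple regular plane curve, for which the twist and independence conditions hold automatically.

Several ideas are borrowed. The reduction to a maximum and the use of multipliers that satisfy the minimum principle follow [11], [2], [3]. The twist condition and the monotonicity argument of Lemma 2 come from optimal transport [7], [14], where related second variations also occur [15]. Lemma 4 combines Mignot's truncation [12], a finite-codimension argument as in [17], and Fredholm theory as in [13].

## 2. THE PROBLEM AND ITS MULTIPLIERS

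Let $\mathbb T$ be the interval $[0,1]$ or the circle $\mathbb R/\mathbb Z$. A *process* is a Lipschitz function $x:[0,1]\to\mathbb R^n$ together with a bounded measurable $u:[0,1]\to\mathbb R^m$ such that $\dot x=K(t,x,u)$. It is *admissible* if $k(x(0),x(1))=0$, where $k$ is vector valued.

Let $S$ be the disjoint union of finitely many compact sets $S_i\subset\mathbb T^{d_i}$, where $d_i\geq 0$ and $S_i$ is a point if $d_i=0$. For $s\in S_i$ put
$$G(s,x,u)=g_i(s,x(s_1),\dots,x(s_{d_i}))+\ell_i(x(0),x(1))+\int_0^1L_i(t,x,u)\,dt .$$
All data are of class $C^2$. On the circle they are periodic in time, $\ell_i=0$ and $k=x(1)-x(0)$, and nonperiodic functions are evaluated on $[0,1)$. We often drop the index $i$. Distances in $S$ are taken within each $S_i$.

The problem $(\mathscr P)$ is to minimize
$$F(x,u)=\max_{s\in S}G(s,x,u)$$
over admissible processes. Inequality constraints will be reduced to this form in Section 4.

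Fix an admissible process $(\hat x,\hat u)$, normalized by $F(\hat x,\hat u)=0$. A hat means evaluation along it, and primes denote derivatives in the state and control variables. Put
$$a(s)=G(s,\hat x,\hat u),\quad \omega=\sqrt{|a|},\quad Z=\{a=0\},\quad \gamma_j(s)=\hat g_{x_j}(s),\quad B=\hat K_u .$$
We call $Z$ the *contact set*. A *contact at time $r$* is a pair $(z,j)$ with $z\in Z$ and $z_j=r$.

Let $W=\mathbb R^n\times L^2(0,1;\mathbb R^m)$ with its Hilbert norm. To $w=(\xi_0,\eta)\in W$ we associate the solution of $\dot\xi=\hat K_x\xi+B\eta$, $\xi(0)=\xi_0$, and the function
$$b_w(s)=\sum_j\gamma_j(s)\xi(s_j)+\hat\ell_i'(\xi(0),\xi(1))+\int_0^1\hat L_i'(\xi,\eta)\,dt,\qquad s\in S_i .$$
Let $k'w=\hat k'(\xi(0),\xi(1))$ and $W_0=\ker k'$. A direction $w$ is *critical* if $w\in W_0$ and $b_w\le0$ on $Z$.

Throughout the paper $(\hat x,\hat u)$ is assumed to be *regular*, in the following sense:

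- (R1) $\hat u$ is continuous on $\mathbb T$, and $k'$ is surjective.
- (R2) $Z\cap S_i$ lies in the interior of $S_i$, taken in $\mathbb R^{d_i}$ or in the torus.
- (R3) For each $r\in\mathbb T$ there is $v\in\mathbb R^m$ such that $\gamma_j(z)B(r)v>0$ for all contacts $(z,j)$ at time $r$.

We fix a linear right inverse $P$ of $k'$ whose values have bounded control components. By compactness and a partition of unity, there is a smooth $v_0:\mathbb T\to\mathbb R^m$, vanishing at the endpoints of $\mathbb T$ if there are any, such that
$$\gamma_j(s)B(s_j)v_0(s_j)\ge1\qquad\text{for all } j \text{ and all } s \text{ near } Z. \tag{1}$$

A *multiplier* is a probability measure $\mu$ on $Z$ with $\int b_w\,d\mu=0$ for all $w\in W_0$. The multipliers form a weak* compact set $\Lambda$. For $\mu\in\Lambda$ there is a unique row vector $\psi$ with $\int b_w\,d\mu+\psi k'w=0$ on $W$. Put
$$\ell=\sum_i\mu(S_i)\ell_i+\psi k,\qquad H(t,x,u)=p(t)K(t,x,u)+\sum_i\mu(S_i)L_i(t,x,u).$$
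Here $p$ is the adjoint function. It has bounded variation and satisfies
$$-dp=\hat H_x\,dt+\sum_j(\mathrm{pr}_j)_\#(\gamma_j\mu),\qquad \hat H_u=0\ \text{ a.e.} \tag{2}$$
On the interval, $p(0)=-\hat\ell_{x(0)}$ and $p(1)=\hat\ell_{x(1)}$. On the circle, $p$ is periodic. For an admissible process and $\delta x=x-\hat x$, integration by parts gives
$$\begin{aligned}\int G(z,x,u)\,d\mu={}&\int\Big[g(z,x(z))-\hat g(z)-\sum_j\gamma_j(z)\delta x(z_j)\Big]d\mu\\&+\big[\ell-\hat\ell-\hat\ell'(\delta x(0),\delta x(1))\big]+\int_0^1\big[H(t,x,u)-\hat H-\hat H_x\delta x\big]dt ,\end{aligned}\tag{3}$$
where $x(z)=(x(z_1),\dots,x(z_d))$. The classical second variation is
$$\Omega_\mu(w)=\int\hat g''(z)\,\xi(z)^2\,d\mu+\hat\ell''(\xi(0),\xi(1))^2+\int_0^1\hat H''(\xi,\eta)^2\,dt .$$

Fix any $\rho>0$. *From now on only processes with $|u-\hat u|\le\rho$ a.e. are considered.* For $c\ge0$, let $\Lambda_c$ be the set of multipliers such that, for a.e. $t$,
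$$H(t,\hat x(t),u)-\hat H(t)\ge c\,|u-\hat u(t)|^2\qquad\text{whenever }|u-\hat u(t)|\le\rho. \tag{4}$$

For an arbitrary probability measure $\pi$ on $S$, the following two numbers measure its failure to be a multiplier:
$$\mathcal I(\pi)=\int|a|\,d\pi,\qquad\mathcal R(\pi)=\sup\Big\{\int b_w\,d\pi:\ w\in W_0,\ \|w\|\le1\Big\}.$$

**Lemma 1.** *Let $\hat u$ be Lipschitz. Let $v:\mathbb T\to\mathbb R^m$ be Lipschitz and vanish at the endpoints of $\mathbb T$, if any. Then there is a bounded linear map $\varphi\mapsto w[\varphi,v]$ from $H^1(\mathbb T)$ to $W_0$ such that*
$$b_{w[\varphi,v]}(s)=\sum_j\varphi(s_j)\gamma_j(s)B(s_j)v(s_j)+\sum_j\gamma_j(s)\zeta(s_j)+c_i,\qquad s\in S_i. \tag{5}$$
*The function $\zeta\in H^1(\mathbb T)$ and the numbers $c_i$ depend linearly on $\varphi$, and*
$$\|\zeta\|_\infty+|c_i|\le C\|\varphi\|_1,\qquad\|\zeta\|_{H^1}\le C\|\varphi\|_2 .$$
*Moreover, for all $\varphi\ge0$ in $H^1(\mathbb T)$ and all probability measures $\pi$ on $S$,*
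$$\int\sum_j\varphi(s_j)\,d\pi\le C\|\varphi\|_1+C\big(\mathcal R(\pi)+\mathcal I(\pi)\big)\|\varphi\|_{H^1}. \tag{6}$$

*Proof.* The state of $w^0=(\varphi(0)B(0)v(0),\dot\varphi v)$ is $\varphi Bv+\zeta^0$, where
$$\dot\zeta^0=\hat K_x\zeta^0+\varphi\Big(\hat K_xBv-\frac{d}{dt}(Bv)\Big),\qquad\zeta^0(0)=0 .$$
Hence $\zeta^0$ obeys the stated bounds, and $|k'w^0|\le C\|\varphi\|_1$. Integration by parts gives $|\int\hat L_{i,u}v\dot\varphi\,dt|\le C\|\varphi\|_1$. Thus $w[\varphi,v]=w^0-Pk'w^0$ satisfies (5).

To obtain (6), take $v=v_0$ and integrate (5) against $\pi$. The complement of the neighborhood in (1) has measure at most $C\mathcal I(\pi)$, and $\|\varphi\|_\infty\le C\|\varphi\|_{H^1}$. $\square$

**Theorem 1.** (i) *If $\Lambda_c\ne\varnothing$ for some $c>0$, then $\hat u$ is Lipschitz.*

(ii) *If $\hat u$ is Lipschitz, then there is $C$ such that $(\mathrm{pr}_j)_\#\mu\le C\,dt$ for all $\mu\in\Lambda$ and all $j$.*

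*Remark.* For $d=1$ and linearly independent constraints, results of type (i) go back to Hager [9]. No independence is used here.

*Proof of Theorem 1.* Part (ii) is (6) with $\mathcal R=\mathcal I=0$.

For (i), take $\mu\in\Lambda_c$ and put $\mathfrak m=\sum_j(\mathrm{pr}_j)_\#\mu$. By disintegration, the last measure in (2) is $\bar\gamma\,\mathfrak m$, where for $\mathfrak m$-a.e. $t$ the vector $\bar\gamma(t)$ is an average of the $\gamma_j(z)$ over the contacts at time $t$. In particular $\bar\gamma Bv_0\ge1$. Since $\hat u$ is continuous and $\hat H_u=0$, every jump of $p$ annihilates $B$. Therefore $\mathfrak m$ has no atoms and $p$ is continuous.

By (4), $\hat H_{uu}\ge2cI$. The implicit function theorem expresses $\hat u(t)$ locally as a $C^1$ function of $(t,\hat x(t),p(t))$. The chain rule for continuous functions of bounded variation then gives
$$d\dot{\hat x}=Y\,d\mathfrak m+O(1)\,dt,\qquad Y=B\hat H_{uu}^{-1}B^T\bar\gamma^T,$$
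and $\bar\gamma Y\ge c_0$ holds $\mathfrak m$-a.e. for some $c_0>0$.

Let $(z,j)$ be a contact at time $t$, and let $e_j$ be the $j$th unit vector. For small $h>0$ we have $a(z+he_j)+a(z-he_j)\le2a(z)$. Expanding $g$ and averaging over the contacts, we obtain
$$\bar\gamma(t)\big(\hat x(t+h)+\hat x(t-h)-2\hat x(t)\big)\le Ch^2 .$$
The second difference equals $\int_0^h\int_{[t-h',t+h']}Y\,d\mathfrak m\,dh'+O(h^2)$. If $t$ is a Lebesgue point of $Y$ with respect to $\mathfrak m$, it follows for small $h$ that
$$\frac{c_0h}{4}\,\mathfrak m\big([t-h/2,t+h/2]\big)\le Ch^2,$$
with $C$ independent of $t$. The differentiation theorem for measures yields $\mathfrak m\le C\,dt$. Hence $p$ and $\hat u$ are Lipschitz. $\square$

## 3. THE ENVELOPE TERM

In this section $\hat u$ is Lipschitz, so that $a\in C^{1,1}$. Let $w\in W_0$. The functions $\nabla a$ and $b_w$ are differentiable at $s$ whenever $\dot{\hat x}$ and $\xi$ are differentiable at all coordinates of $s$. By Theorem 1 this holds almost everywhere for each multiplier. The matrix $A=-\nabla^2a$ is bounded, and it is positive semidefinite on $Z$. We define
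$$\sigma_w=\langle A^\dagger\nabla b_w,\nabla b_w\rangle,\qquad\Sigma_\mu(w)=\int\sigma_w\,d\mu\in[0,\infty], \tag{7}$$
with $\sigma_w=0$ on the components with $d_i=0$.

For $E\subset\mathbb T$, let $S_E$ be the set of those $s\in S$ whose coordinates all lie in $E$. The theorems of Egorov and Lusin provide compact sets $E$, with complement of arbitrarily small measure, having two properties. First, $\nabla a$ and $b_w$ are differentiable at the points of $S_E$, uniformly in the point. Second, $A$ and $\nabla b_w$ are continuous on $S_E$. We call these *Lusin sets*.

The mixed derivatives $\kappa_{jl}=\partial_j\partial_la$, $j\ne l$, involve only $\hat x$ and $\dot{\hat x}$, so they are continuous already under (R1). A point $z\in Z$ is *twisted* if the graph with edges $\{j,l\}$, $\kappa_{jl}(z)\ne0$, is connected, and all $\kappa_{jl}(z)$ become nonnegative after reversing some of the coordinate axes. For $d\le1$ this is no restriction. For $d=2$ it means $\partial_1\partial_2a(z)\neq0$.

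Our necessary conditions use one of the following assumptions:

- (N1) $\operatorname{dist}(s,Z)\le C\omega(s)$ for all $s$ near $Z$.
- (N2) Every point of $Z$ is twisted, and for each $r$ the vectors $\gamma_j(z)B(r)$, indexed by the contacts at time $r$, are linearly independent.

Suppose that $g_i$ and $S_i$ are invariant under a group of permutations of the times that acts freely on $Z\cap S_i$. Then contacts that correspond under this group are counted only once in (N2).

**Lemma 2.** *Let $z$ be twisted, with $d\ge1$. Then $z$ has a compact neighborhood $U\subset S$ such that, for each $j$,*
$$|s-s'|\le C\big(|s_j-s_j'|+\omega(s)+\omega(s')\big),\qquad s,s'\in U. \tag{8}$$
*For each $j$ there is also a Lipschitz curve $\tau$ with monotone components such that $\tau_j(r)=r$ and*
$$|s-\tau(s_j)|\le C\omega(s),\qquad s\in U. \tag{9}$$

*Proof.* We may assume that all $\kappa_{jl}(z)\ge0$. Write $h=s-s'$. We claim that near $z$
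$$h_l\le C\big(h_j^++\omega(s)+\omega(s')\big)\qquad\text{for all }j,l. \tag{10}$$

If not, there are indices $j,l$ and sequences $s,s'\to z$ along which $\omega(s)+\omega(s')=o(|h|)$ and $h/|h|\to\bar h$, with $\bar h_j\le0\le\bar h_l$. After exchanging $s$ and $s'$ if necessary, $J=\{\alpha:\bar h_\alpha>0\}$ is a nonempty proper set of indices. Let $h^J$ be obtained from $h$ by setting the coordinates outside $J$ equal to zero. Then
$$a(s)+a(s')-a(s'+h^J)-a(s-h^J)=\sum_{\alpha\in J,\ \beta\notin J}\kappa_{\alpha\beta}(z)h_\alpha h_\beta+o(|h|^2)\le o(|h|^2).$$
Since $a\le0$, this gives $\omega(s'+h^J)=o(|h|)$.

A nonpositive $C^{1,1}$ function satisfies $|\nabla a|\le C\omega$ near an interior zero. Consequently, for $\beta\notin J$,
$$o(|h|)=\partial_\beta a(s'+h^J)-\partial_\beta a(s')=\sum_{\alpha\in J}\kappa_{\alpha\beta}(z)h_\alpha+o(|h|).$$
Thus $\kappa_{\alpha\beta}(z)=0$ for all $\alpha\in J$ and $\beta\notin J$, which contradicts connectedness.

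Inequality (10) implies (8). For $l\ne j$ put
$$\tau_l(r)=\inf_{s'\in U}\big\{s_l'+C(r-s_j')^++C\omega(s')\big\}.$$
This function is nondecreasing and Lipschitz, and (10) gives $|\tau_l(s_j)-s_l|\le C\omega(s)$. $\square$

**Lemma 3.** *Assume (N1) or (N2).*

(i) *If $\mu\in\Lambda$ and $w$ is critical, then $\nabla b_w\perp\ker A$ holds $\mu$-a.e.*

(ii) *$\Sigma_\mu(w)\le C\|w\|^2$, and $\Sigma$ is continuous on $\Lambda\times W_0$ for the weak\* and norm topologies.*

*Proof.* We need only consider components with $d\ge1$. There $\mu$ has no atoms, so it is carried by the closed set $Z'$ of nonisolated points of $Z$. Let $z\in Z'$ be a point where $A$ exists. Every tangent vector of $Z$ at $z$ lies in $\ker A$. In (i) we have $b_w=0$ on $\operatorname{supp}\mu$.

Assume (N1), and let $z_h\in Z$ be nearest to $z+hv$. As $h\downarrow0$, the cluster points of $(z_h-z)/h$ lie in $\ker A$. Therefore $\operatorname{dist}(v,\ker A)^2\le C\langle Av,v\rangle$, that is, $\|A^\dagger\|\le C$. If $v\in\ker A$, then $(z_h-z)/h\to v$. The relations $b_w(z_h)\le0=b_w(z)$ then give $\nabla b_w\cdot v\le0$. Replacing $v$ by $-v$ proves (i).

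Assume (N2), and cover $Z'$ by finitely many neighborhoods from Lemma 2. By (8), $|v|^2\le C\langle Av,v\rangle$ whenever $v_1=0$. Since $\ker A\neq\{0\}$, the kernel is a line, and again $\|A^\dagger\|\le C$. For $z\in\operatorname{supp}\mu$ this line is spanned by a tangent vector of $\operatorname{supp}\mu$, which proves (i).

In both cases,
$$\sigma_w(z)\le C\|w\|^2+C\sum_j|\dot\xi(z_j)|^2\qquad\text{on }Z'.$$
By Theorem 1 the quadratic forms $\Sigma_\mu$ are uniformly bounded, hence equicontinuous in $w$. For fixed $w$, the same estimate shows that $\int(\sigma_w-M)^+d\mu\to0$ as $M\to\infty$, uniformly on $\Lambda$.

For a Lusin set $E$, the matrix $A^\dagger$ is continuous on $Z'\cap S_E$, because $A$ is continuous and $A^\dagger$ is bounded there. So $\min(\sigma_w,M)$ agrees on this set with a continuous function $S\to[0,M]$. The rest of $Z'$ has measure at most $C|\mathbb T\setminus E|$ for every multiplier. Continuity in $\mu$ follows. $\square$

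Call a function $h$ on $S$ *negligible* if there are $C$ and $0\le f\in L^2(\mathbb T)$ with
$$|h(s)|\le C\omega(s)+\sum_j\int_{|r-s_j|\le C\omega(s)}f(r)\,dr,\qquad s\in S. \tag{11}$$
Here $f$ is extended by zero or periodically. Negligible functions form a vector space, which contains every bounded function that vanishes near $Z$. A direction $w\in W_0$ is *tame* if $b_w^+$ is negligible. Tame directions are critical.

Any function of the form $b(s)=\sum_j\gamma_j(s)\zeta(s_j)+c_i$ with $\zeta\in H^1(\mathbb T)$ satisfies
$$|b(s)-b(s')|\le C|s-s'|+C\sum_j\Big|\int_{s_j}^{s_j'}|\dot\zeta|\,dr\Big|. \tag{12}$$

**Lemma 4.** *Under (N1) or (N2), the tame directions are dense in the set of critical directions.*

*Proof.* Under (N1) every critical direction is tame, by (12) with $s'$ a nearest point of $Z$. Assume (N2), and let $S_+$ be the union of the components with $d_i\ge1$.

*Step 1.* Let $z\in Z\cap S_+$. There are finitely many contacts $(z^l,j_l)$ at time $z_1$, and we number them so that $(z^0,j_0)=(z,1)$. Let $U^l$ and $\tau^l$ be given by Lemma 2 for $(z^l,j_l)$. We take neighborhoods with the same $j_l$ to be disjoint. Choose a compact interval $I$ around $z_1$ so small that:

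- $\tau^l(I)\subset U^l$ for all $l$;
- the vectors $\gamma_{j_l}(\tau^l(t))B(t)$ are linearly independent for $t\in I$;
- every contact $(z',j)$ at a time in $I$ has $j=j_l$ and $z'\in\operatorname{int}U^l$ for some $l$.

There is then a Lipschitz function $\tilde v$ on $I$ with $\gamma_{j_l}(\tau^l(t))B(t)\tilde v(t)=\delta_{l0}$.

Cover $Z\cap S_+$ by finitely many of the sets $\operatorname{int}U^0\cap\{s_1\in\operatorname{int}I\}$, and index them by $\alpha$. Write $I_\alpha,\tau^\alpha,\tilde v_\alpha$ for the corresponding $I,\tau^0,\tilde v$. Take smooth $\chi_\alpha\ge0$, compactly supported in these sets, whose sum is $1$ near $Z\cap S_+$. Put $v_\alpha=(\chi_\alpha\circ\tau^\alpha)\tilde v_\alpha$ on $I_\alpha$ and $v_\alpha=0$ elsewhere. This is a Lipschitz function, and
$$\gamma_j(s)B(s_j)v_\alpha(s_j)=\delta_{j1}\chi_\alpha(s)+O(\omega(s)),\qquad s\in S_+. \tag{13}$$
Indeed, if $s_j\notin I_\alpha$, the two explicit terms vanish. If $s_j\in I_\alpha$ and $s\in U^l$ with $j_l=j$, use (9) to replace $s$ by $\tau^l(s_j)$. For all other $s$, the function $\omega$ is bounded away from zero.

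*Step 2.* Let $\mathbf H=\prod_\alpha H^1(I_\alpha)$, and for $\beta\in\mathbf H$ put $[\beta](s)=\sum_\alpha\chi_\alpha(s)\beta_\alpha(s_1)$. For $b$ as in (12), let $\mathsf Tb=(b\circ\tau^\alpha)_\alpha$. The components of $\tau^\alpha$ are monotone and Lipschitz, so a change of variables gives
$$\|\mathsf Tb\|_{\mathbf H}\le C\big(\|\zeta\|_{H^1}+\max_i|c_i|\big).$$
By (9) and (12), $b-[\mathsf Tb]$ is negligible on $S_+$.

Extend the $\beta_\alpha$ to $\mathbb T$ by linear operators that are bounded in $L^2$ and in $H^1$, and set $\mathsf E\beta=\sum_\alpha w[\beta_\alpha,v_\alpha]\in W_0$. Let $\mathsf K\beta$ be the result of applying $\mathsf T$ to the sum over $\alpha$ of the last two terms of (5). Lemma 1 gives $\|\mathsf K\beta\|_{\mathbf H}\le C\|\beta\|_2$, so $\mathsf K$ is compact on $\mathbf H$. By (5) and (13),
$$b_{\mathsf E\beta}-[\beta+\mathsf K\beta]\quad\text{is negligible on }S_+ .$$

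The $\beta$ for which $b_{\mathsf E\beta}$ vanishes on the finite set $S\setminus S_+$ form a closed subspace $\mathbf H_1$ of finite codimension. The restriction of $\mathrm{id}+\mathsf K$ to $\mathbf H_1$ is a Fredholm operator. Its range $\mathbf H_0$ is therefore closed and of finite codimension, and it has a bounded right inverse $\mathsf J:\mathbf H_0\to\mathbf H_1$.

*Step 3.* Let $w$ be critical, $\beta=\mathsf Tb_w$, and $Z_\alpha=\mathrm{pr}_1(Z\cap\operatorname{supp}\chi_\alpha)$. By (9), $\beta_\alpha\le0$ on $Z_\alpha$. Let $X\subset\mathbf H$ consist of those $y$ with $y_\alpha=0$ on $Z_\alpha$ for all $\alpha$, and $X_0$ of those with $y_\alpha=0$ near $Z_\alpha$ for all $\alpha$. Then $\beta^+\in X$. The truncations $\operatorname{sign}(y)(|y|-\theta)^+$, $\theta\downarrow0$, show that $X_0$ is dense in $X$.

It follows that $X\cap\mathbf H_0$ has a finite-dimensional complement in $X$ that is contained in $X_0$. Take $y_\nu\in X_0$ with $y_\nu\to\beta^+$, and let $h_\nu$ be the component of $y_\nu-\beta^+$ in $X\cap\mathbf H_0$. Then $h_\nu\to0$ and $\beta^++h_\nu\in X_0$. Hence $[\beta+h_\nu]\le0$ near $Z\cap S_+$.

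Put $w_\nu=w+\mathsf E\mathsf Jh_\nu$. Then $w_\nu\to w$, the difference $b_{w_\nu}-[\beta+h_\nu]$ is negligible on $S_+$, and $b_{w_\nu}=b_w$ off $S_+$. So $w_\nu$ is tame.

In the presence of a symmetry group, use one contact from each orbit to define $\tilde v$. Choose the $\chi_\alpha$ so that their images under the group form the partition of unity, and replace $[\beta]$ by the sum of its images. The rest is unchanged. $\square$

**Lemma 5.** *Let $w$ be tame and $\delta>0$. There is $M$ such that, for all probability measures $\pi$ on $S$ and all $0<\varepsilon\le1$,*
$$\int(b_w-M\omega)^+d\pi\le\delta\big(\varepsilon+\mathcal R(\pi)+\mathcal I(\pi)/\varepsilon\big).$$

*Proof.* Let $\theta>0$. Split the function $f$ in (11) into nonnegative parts $f_1+f_2$, with $f_1$ bounded and $\|f_2\|_2\le\theta$. Put
$$\varphi(r)=\max_{h\ge0}\Big\{\int_{r-h}^{r+h}f_2-\frac{\theta h^2}{\varepsilon}\Big\}.$$
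For some $M$ depending on $\theta$, but not on $\varepsilon$,
$$(b_w-M\omega)^+\le\sum_j\varphi(s_j)+C\theta|a|/\varepsilon .$$

Let $f^*$ be the centered Hardy–Littlewood maximal function of $f_2$, so that $\|f^*\|_2\le C\theta$. We have $0\le\varphi\le\varepsilon(f^*)^2/\theta$. The maximizers $h$ are bounded for fixed $\varepsilon$ and $\theta$, and they satisfy $\theta h/\varepsilon\le2f^*(r)$. Testing the maximum at $r'$ with the radius $h+|r'-r|$ gives
$$\varphi(r')\ge\varphi(r)-\frac\theta\varepsilon\big(2h|r'-r|+|r'-r|^2\big).$$
Thus $\varphi$ is Lipschitz and $|\dot\varphi|\le4f^*$ a.e. Consequently $\|\varphi\|_1\le C\varepsilon\theta$ and $\|\varphi\|_{H^1}\le C\theta$. Apply (6) and take $\theta$ small. $\square$

We can now state the main result of this section.

**Theorem 2.** *Assume (N1) or (N2), and let $w$ be tame and $\delta>0$. Suppose that, along a sequence $\varepsilon\downarrow0$, probability measures $\pi_\varepsilon$ converge weak\* to $\mu$ and satisfy*
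$$\int(a+\varepsilon b_w)\,d\pi_\varepsilon-\delta\varepsilon\mathcal R(\pi_\varepsilon)\ge-C\varepsilon^2 .$$
*Then $\mu\in\Lambda$ and*
$$\limsup\ \varepsilon^{-2}\int(a+\varepsilon b_w)\,d\pi_\varepsilon\le\tfrac12\Sigma_\mu(w).$$

*Proof.* Write $\mathcal I$ and $\mathcal R$ for the values at $\pi_\varepsilon$. Lemma 5, with $\delta'=\frac12\min(1,\delta)$ in place of $\delta$, gives
$$\mathcal I+\delta\varepsilon\mathcal R\le C\varepsilon^2+M\varepsilon\sqrt{\mathcal I}+\delta'(\varepsilon^2+\varepsilon\mathcal R+\mathcal I).$$
Hence $\mathcal I=O(\varepsilon^2)$ and $\mathcal R=O(\varepsilon)$. In particular $\mu\in\Lambda$.

Applying Lemma 5 again with an arbitrarily small constant, we see that it suffices to prove, for every $M$,
$$\limsup\int\Psi_\varepsilon\,d\pi_\varepsilon\le\tfrac12\Sigma_\mu(w),\qquad\text{where }\Psi_\varepsilon=\varepsilon^{-2}\big(a+\varepsilon\min\{b_w,M\omega\}\big). \tag{14}$$
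Note that $\Psi_\varepsilon\le M^2/4$ everywhere, and that $\Psi_\varepsilon\le0$ outside $X_\varepsilon=\{\omega\le M\varepsilon\}$.

We first locate the mass of $\pi_\varepsilon$. For an open set $V\subsetneq\mathbb T$, put $\varphi=\min\{1,\operatorname{dist}(\cdot,\mathbb T\setminus V)/\varepsilon\}$. Then $\|\varphi\|_1\le|V|$. Also $\varepsilon\|\varphi\|_{H^1}\to0$, because the measure of $\{0<\operatorname{dist}(\cdot,\mathbb T\setminus V)<\varepsilon\}$ tends to zero. So (6) gives
$$\limsup\ \pi_\varepsilon\{s:\operatorname{dist}(s_j,\mathbb T\setminus V)\ge\varepsilon\text{ for some }j\}\le C|V|. \tag{15}$$

Let $\theta>0$. We claim that there are a Lusin set $E$ and a number $Q$ such that
$$Y_\varepsilon=\{s:\operatorname{dist}(s,Z)\le Q\varepsilon,\ \operatorname{dist}(s,S_E)\le Q\varepsilon\}$$
satisfies $\pi_\varepsilon(X_\varepsilon\setminus Y_\varepsilon)\le\theta$ for small $\varepsilon$.

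The condition involving $S_E$ is obtained from (15) with $V=\mathbb T\setminus E$. Under (N1), the condition involving $Z$ holds on all of $X_\varepsilon$. Under (N2), it holds trivially on the components with $d_i=0$. Cover the rest of $Z$ by the interiors of finitely many sets $U$ from Lemma 2. For each of them, put $Z_U=\mathrm{pr}_1(Z\cap U)$ and apply (15) to
$$V=\{r:0<\operatorname{dist}(r,Z_U)<\theta'\},$$
whose measure tends to zero with $\theta'$. For small $\varepsilon$, every $s\in X_\varepsilon\cap U$ has $\operatorname{dist}(s_1,Z_U)<\theta'/2$. Outside the exceptional set of (15) it therefore has $\operatorname{dist}(s_1,Z_U)<\varepsilon$. By (8), $\operatorname{dist}(s,Z)\le C(1+M)\varepsilon$. This proves the claim.

Define
$$\Phi(z)=\max_{|v|\le Q}\big\{\nabla b_w(z)\cdot v-\tfrac12\langle A(z)v,v\rangle\big\}\qquad\text{for }z\in Z\cap S_E,$$
and $\Phi=0$ elsewhere. This function is nonnegative and upper semicontinuous. By Lemma 3(i), $\Phi\le\frac12\sigma_w$ holds $\mu$-a.e.

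Suppose that $s_\varepsilon\in Y_\varepsilon$ converges to $z$ along a subsequence. Then $z\in Z\cap S_E$. Write $s_\varepsilon=z_\varepsilon+\varepsilon v_\varepsilon$ with $z_\varepsilon\in Z$ and $|v_\varepsilon|\le Q$. Expand $\nabla a$ and $b_w$ about a point of $S_E$ within $Q\varepsilon$ of $s_\varepsilon$. Since $a(z_\varepsilon)=0$, $\nabla a(z_\varepsilon)=0$ and $b_w(z_\varepsilon)\le0$, uniform differentiability gives
$$a(s_\varepsilon)=-\tfrac12\varepsilon^2\langle A(z)v_\varepsilon,v_\varepsilon\rangle+o(\varepsilon^2),\qquad b_w(s_\varepsilon)\le\varepsilon\nabla b_w(z)\cdot v_\varepsilon+o(\varepsilon).$$
Hence $\limsup\Psi_\varepsilon^+(s_\varepsilon)\le\Phi(z)$.

By compactness, every continuous function strictly larger than $\Phi$ dominates $\Psi_\varepsilon^+1_{Y_\varepsilon}$ for small $\varepsilon$. Letting such functions decrease to $\Phi$, we obtain
$$\limsup\int\Psi_\varepsilon\,d\pi_\varepsilon\le\int\Phi\,d\mu+\theta M^2/4 .$$
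Since $\theta$ is arbitrary, (14) follows. $\square$

## 4. NECESSARY AND SUFFICIENT CONDITIONS

Put $D(x,u)^2=|x(0)-\hat x(0)|^2+\|u-\hat u\|_2^2$. For $c\ge0$ consider the following two statements:

- $(G_c)$ $\ F(x,u)\ge cD(x,u)^2$ for all admissible processes with $D(x,u)$ sufficiently small.
- $(M_c)$ $\ \hat u$ is Lipschitz, and for every critical $w$ there is $\mu\in\Lambda_c$ with
$$\Omega_\mu(w)+\Sigma_\mu(w)\ge2c\|w\|^2 . \tag{16}$$

*Quadratic growth* means that $(G_c)$ holds for some $c>0$. Recall that (R1)–(R3) are in force and that $|u-\hat u|\le\rho$.

**Theorem 3.** *Assume (N1) or (N2). If $c>0$, then $(G_c)$ implies $(M_c)$. The same is true for $c=0$ if $\hat u$ is Lipschitz.*

**Theorem 4.** (i) *If $(M_c)$ holds and $0\le c'<c$, then $F\ge c'D^2$ for all admissible processes with $\|x-\hat x\|_\infty$ sufficiently small.*

(ii) *Suppose that $\Lambda_c\ne\varnothing$ for some $c>0$, and that for each critical $w\ne0$ there is $\mu\in\Lambda_0$ with $\Omega_\mu(w)+\Sigma_\mu(w)>0$. Then the conclusion of* (i) *holds for some $c'>0$.*

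*Neither (N1) nor (N2) is needed here.*

To include inequality constraints, divide the components of $S$ into two groups $S^0$ and $S^1$. The problem $(\mathscr P')$ is to minimize $\max_{S^0}G$ over the admissible processes that satisfy $G\le0$ on $S^1$. Let $(\hat x,\hat u)$ be feasible, with its cost normalized to zero. If it is a local solution of $(\mathscr P')$ with respect to $D$, then $(G_0)$ holds. Quadratic growth for $(\mathscr P')$ means that the cost is at least $cD^2$, for some $c>0$, on the feasible processes with $D$ small.

**Corollary 1.** *Assume (N1) or (N2). Then $(\mathscr P)$ has quadratic growth at $(\hat x,\hat u)$ if and only if $\Lambda_c\ne\varnothing$ for some $c>0$ and*
$$\max_{\mu\in\Lambda_0}\big\{\Omega_\mu(w)+\Sigma_\mu(w)\big\}>0\qquad\text{for every critical }w\ne0 .$$
*In that case $\sup\{c:(G_c)\}=\sup\{c:(M_c)\}$. The same condition characterizes quadratic growth for $(\mathscr P')$, provided that some $\bar w\in W_0$ satisfies $b_{\bar w}<0$ on $Z\cap S^1$.*

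*Remarks.* 1. The radius $\rho$ is arbitrary. Small $\rho$ corresponds to weak minima. Requiring the conditions for every $\rho$ characterizes strong minima with quadratic growth on each bounded set of controls.

2. If $d_i=1$, then $A=0$ at the nonisolated points of $Z\cap S_i$ where it exists. Such components contribute nothing to $\Sigma_\mu$, in agreement with [4], [5].

3. Let $d_i=2$, let the contact points be twisted, and let $w$ be critical. The proof of Lemma 3 shows that, $\mu$-a.e., $A=ee^T$ for some vector $e$, and $\nabla b_w$ is a multiple of $e$. Hence
$$\sigma_w=-\frac{\partial_1b_w\,\partial_2b_w}{\partial_1\partial_2a}. \tag{17}$$
Second derivatives of $\hat x$ do not occur in this formula.

4. The envelope term of [13] integrates the upper limit of $b_w^2/(2|a|)$ over the set $\{a<0<b_w\}$. If $w$ is critical and $\sigma_w(z)>0$ at a point $z\in\operatorname{supp}\mu$, this quotient tends to $\sigma_w(z)$ along the ray from $z$ in the direction $A^\dagger\nabla b_w$. So $\Sigma_\mu$ never exceeds that term, and Theorem 3 needs no finiteness assumption on the direction.

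The proof of Theorem 3 uses two lemmas on variations. Neither requires $\hat u$ to be Lipschitz.

**Lemma 6.** *Let $(x_\nu,u_\nu)$ be processes with $D(x_\nu,u_\nu)\to0$, and put $k_\nu=k(x_\nu(0),x_\nu(1))$. Let $\bar w\in W_0$ have a bounded control component, and let $0\le t_\nu\to0$. For large $\nu$ there are admissible processes $(\tilde x_\nu,\tilde u_\nu)$ such that, uniformly on $S$,*
$$G(\cdot,\tilde x_\nu,\tilde u_\nu)=G(\cdot,x_\nu,u_\nu)+t_\nu b_{\bar w}+o(t_\nu)+O(|k_\nu|),$$
*and $D(\tilde x_\nu,\tilde u_\nu)=D(x_\nu,u_\nu)+O(t_\nu+|k_\nu|)$.*

*Proof.* Add $t\bar w+P\lambda$ to $(x_\nu(0),u_\nu)$, after multiplying its control component by the characteristic function of $\{|u_\nu-\hat u|\le\rho/2\}$. For small $(t,\lambda)$ the bound $\rho$ is preserved, and $k$ and $G$ become $C^1$ functions of $(t,\lambda)$.

The controls are bounded and converge to $\hat u$ in measure. Hence, as $\nu\to\infty$ and $(t,\lambda)\to0$, the derivatives of these functions converge to $(t,\lambda)\mapsto\lambda$ and $(t,\lambda)\mapsto tb_{\bar w}+b_{P\lambda}$. For $t=t_\nu$ the contraction principle solves $k=0$ with $\lambda=O(|k_\nu|)+o(t_\nu)$. $\square$

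Let $\mathcal U$ be the set of continuous $u:[0,1]\to\mathbb R^m$ with $|u-\hat u|\le\rho$.

**Lemma 7.** *To each $w\in W_0$ and each $u\in\mathcal U$ one can associate functions $q_w,e_u\in C(S)$, with $q_0=0$, such that for $\mu\in\Lambda$*
$$\int q_w\,d\mu=\Omega_\mu(w),\qquad\int e_u\,d\mu=\int_0^1\big[H(t,\hat x,u)-\hat H\big]dt, \tag{18}$$
*and such that the following holds. Let $u^1,\dots,u^N\in\mathcal U$ and $\theta\in\mathbb R_+^N$, and let $w_\varepsilon\to w$ in $W_0$ along a sequence $\varepsilon\downarrow0$. Then there are admissible processes $(x_\varepsilon,u_\varepsilon)$ with*
$$G(\cdot,x_\varepsilon,u_\varepsilon)=a+\varepsilon b_{w_\varepsilon}+\varepsilon^2\Big(\tfrac12q_w+\sum_l\theta_le_{u^l}\Big)+o(\varepsilon^2)$$
*uniformly on $S$, and*
$$D(x_\varepsilon,u_\varepsilon)^2=\varepsilon^2\Big(\|w\|^2+\sum_l\theta_l\|u^l-\hat u\|_2^2\Big)+o(\varepsilon^2).$$

*Proof.* Let $y_w$ and $y_u$ vanish at $0$ and solve
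$$\dot y_w=\hat K_xy_w+\hat K''(\xi,\eta)^2,\qquad\dot y_u=\hat K_xy_u+K(t,\hat x,u)-\hat K .$$
For a state variation $y$ put
$$G'y=\sum_j\gamma_j(s)y(s_j)+\hat\ell_i'(y(0),y(1))+\int_0^1\hat L_{i,x}y\,dt .$$
Define $k_u=\hat k'(0,y_u(1))$ and $k_w=\hat k'(0,y_w(1))+\hat k''(\xi(0),\xi(1))^2$, and then
$$q_w=G'y_w+\hat g''\xi(s)^2+\hat\ell_i''(\xi(0),\xi(1))^2+\int_0^1\hat L_i''(\xi,\eta)^2dt-b_{Pk_w},$$
$$e_u=G'y_u+\int_0^1\big[L_i(t,\hat x,u)-\hat L_i\big]dt-b_{Pk_u}.$$
On the circle the last terms make the state variations periodic, so $q_w$ and $e_u$ are continuous in both cases. Integration by parts with (2) gives (18).

Put $w_\varepsilon'=w_\varepsilon-\varepsilon P(\frac12k_w+\sum_l\theta_lk_{u^l})$, with state $\xi'_\varepsilon$ and control $\eta'_\varepsilon$. Divide $[0,1]$ into $\lceil1/\varepsilon\rceil$ equal intervals. In each, choose $N$ disjoint subintervals of relative lengths $\varepsilon^2\theta_l$, and let $E_l$ be the union of the $l$th ones. Then $\varepsilon^{-2}1_{E_l}dt\to\theta_l\,dt$ weak*.

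Define $u_\varepsilon=u^l$ on $E_l$. Elsewhere put $u_\varepsilon=\hat u+\varepsilon\eta_\varepsilon'$ if $\varepsilon|\eta_\varepsilon'|\le\rho$, and $u_\varepsilon=\hat u$ otherwise. Take $x_\varepsilon(0)=\hat x(0)+\varepsilon\xi'_\varepsilon(0)$.

The set $E^*$ on which $\varepsilon\eta'_\varepsilon$ has been discarded has measure $O(\varepsilon^2)$. The functions $|\eta'_\varepsilon|^2$ are uniformly integrable, so
$$\int_{E^*}\varepsilon|\eta'_\varepsilon|\,dt\le\varepsilon|E^*|^{1/2}\|\eta'_\varepsilon\|_{L^2(E^*)}=o(\varepsilon^2).$$
Gronwall's inequality gives $\|x_\varepsilon-\hat x\|_\infty=O(\varepsilon)$. Off $E^*$, the second-order Taylor remainders of $K$ and $L_i$ are at most $\varepsilon^2(1+|\eta'_\varepsilon|^2)$ times a bounded function that tends to zero in measure. Their integrals are therefore $o(\varepsilon^2)$. A second use of Gronwall's inequality yields, uniformly,
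$$x_\varepsilon=\hat x+\varepsilon\xi_\varepsilon'+\varepsilon^2\Big(\tfrac12y_w+\sum_l\theta_ly_{u^l}\Big)+o(\varepsilon^2).$$
This gives the two stated expansions and $k(x_\varepsilon(0),x_\varepsilon(1))=o(\varepsilon^2)$. Lemma 6 with $t_\nu=0$ makes the processes admissible. $\square$

*Proof of Theorem 3.* Let $u^1,u^2,\dots$ be uniformly dense in $\mathcal U$, and put $f_l=e_{u^l}-c\|u^l-\hat u\|_2^2$. By (18), approximation and localization in $t$, a multiplier belongs to $\Lambda_c$ exactly when $\int f_l\,d\mu\ge0$ for all $l$.

Fix $w\in W_0$ and $N\in\mathbb N$. There is $\delta>0$ such that
$$\max_S\Big[a+\varepsilon b_{w'}+\varepsilon^2\Big(\tfrac12q_w+\sum_{l\le N}\theta_lf_l\Big)\Big]\ge\varepsilon^2\Big(c\|w\|^2-\frac1N\Big)$$
whenever $0<\varepsilon<\delta$, $\theta\in[0,N]^N$, $w'\in W_0$ and $\|w'-w\|\le\delta$. Otherwise there would be violating sequences with $\varepsilon\to0$, $w'\to w$ and $\theta$ convergent, and Lemma 7 would contradict $(G_c)$.

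Write the maximum as a maximum over probability measures on $S$. The resulting expression is affine and continuous in the measure and in $(w',\theta)$, and both range over convex sets that are compact in weak topologies. The minimax theorem gives one measure $\pi_\varepsilon$ that serves for all $(w',\theta)$. Minimizing over these variables, we get
$$\begin{aligned}\int(a+\varepsilon b_w)\,d\pi_\varepsilon-\delta\varepsilon\mathcal R(\pi_\varepsilon)&+\frac{\varepsilon^2}2\int q_w\,d\pi_\varepsilon\\&-N\varepsilon^2\sum_{l\le N}\Big(\int f_l\,d\pi_\varepsilon\Big)^-\ge\varepsilon^2\Big(c\|w\|^2-\frac1N\Big).\end{aligned}\tag{19}$$
Let $\mu_N$ be a weak* limit of $\pi_\varepsilon$ along a sequence $\varepsilon\downarrow0$.

First take $w=0$. Then (19) gives $\mathcal I(\pi_\varepsilon)\to0$ and $\mathcal R(\pi_\varepsilon)\to0$, so $\mu_N\in\Lambda$. It also gives $\int f_l\,d\mu_N\ge-N^{-2}$ for $l\le N$. Every cluster point of $(\mu_N)$ thus lies in $\Lambda_c$. If $c>0$, Theorem 1 shows that $\hat u$ is Lipschitz. Section 3 is therefore available in both cases of the theorem.

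Next let $w$ be tame. By (19), Theorem 2 applies. It gives $\mu_N\in\Lambda$ and
$$\tfrac12\big(\Omega_{\mu_N}(w)+\Sigma_{\mu_N}(w)\big)-N\sum_{l\le N}\Big(\int f_l\,d\mu_N\Big)^-\ge c\|w\|^2-\frac1N .$$
By Lemma 3, $\Omega_\mu(w)+\Sigma_\mu(w)$ is bounded and continuous on $\Lambda$. Any cluster point of $(\mu_N)$ therefore belongs to $\Lambda_c$ and satisfies (16).

Finally, Lemma 4, the compactness of $\Lambda_c$, and the joint continuity of $\Omega$ and $\Sigma$ extend (16) to every critical direction. $\square$

*Proof of Theorem 4.* In both parts $\Lambda_c\neq\varnothing$ for some $c>0$, so Theorem 1 applies. Suppose that the conclusion fails. Then there are admissible processes with $\|x_\nu-\hat x\|_\infty\to0$ and
$$F(x_\nu,u_\nu)<c_\nu\varepsilon^2,\qquad\varepsilon=\varepsilon_\nu=D(x_\nu,u_\nu)>0,$$
where $c_\nu=c'$ in (i) and $c_\nu\downarrow0$ in (ii). By (3) and (4),
$$F(x_\nu,u_\nu)\ge c\|u_\nu-\hat u\|_2^2-C\|x_\nu-\hat x\|_\infty .$$
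Hence $\varepsilon\to0$.

Put $\xi_\nu=(x_\nu-\hat x)/\varepsilon$ and $\eta_\nu=(u_\nu-\hat u)/\varepsilon$. Along a subsequence, the unit vectors $(\xi_\nu(0),\eta_\nu)$ converge weakly to some $w=(\xi(0),\eta)$, and $\xi_\nu$ converges to the associated state $\xi$, uniformly and weakly in $H^1$. First-order expansions of $k$ and $G$ show that $w$ is critical. We claim that, for every $\bar c\ge0$ and every $\mu\in\Lambda_{\bar c}$,
$$\liminf\varepsilon^{-2}F(x_\nu,u_\nu)\ge\tfrac12\big(\Omega_\mu(w)+\Sigma_\mu(w)\big)+\bar c\,(1-\|w\|^2). \tag{20}$$

Expand (3) in the state variable. Since $u_\nu\to\hat u$ boundedly and in measure,
$$\varepsilon^{-2}\!\int G(z,x_\nu,u_\nu)\,d\mu=\tfrac12\Omega_\mu(w)-\tfrac12\int_0^1\hat H_{uu}\eta^2dt+\varepsilon^{-2}\!\int_0^1\big[H(t,\hat x,u_\nu)-\hat H\big]dt+o(1).$$
The function $H(t,\hat x,u_\nu)-\hat H-\bar c|u_\nu-\hat u|^2$ is nonnegative. Discard it on the set where $|u_\nu-\hat u|>\sqrt\varepsilon$, which has measure at most $\varepsilon$, and use Taylor's formula elsewhere. As $\frac12\hat H_{uu}-\bar cI\ge0$, weak lower semicontinuity gives
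$$\liminf\varepsilon^{-2}\int G(z,x_\nu,u_\nu)\,d\mu\ge\tfrac12\Omega_\mu(w)+\bar c\,(1-\|w\|^2). \tag{21}$$

We now move the contact points. Let $v$ be a Borel vector field on $Z$ with finitely many values. By (R2), $z+\varepsilon v(z)\in S$ for small $\varepsilon$, and so
$$F(x_\nu,u_\nu)\ge\int G(z+\varepsilon v(z),x_\nu,u_\nu)\,d\mu .$$
Up to a uniform $o(\varepsilon^2)$, the difference $G(z+\varepsilon v,x_\nu,u_\nu)-G(z,x_\nu,u_\nu)$ equals
$$\begin{aligned}a(z+\varepsilon v)&+\varepsilon\sum_j\big[\gamma_j(z+\varepsilon v)-\gamma_j(z)\big]\xi_\nu(z_j+\varepsilon v_j)\\&+\varepsilon\sum_j\gamma_j(z)\big[\xi_\nu(z_j+\varepsilon v_j)-\xi_\nu(z_j)\big].\end{aligned}$$
Divide by $\varepsilon^2$. The first term converges boundedly and $\mu$-a.e. to $-\frac12\langle Av,v\rangle$, and the second converges uniformly. For the third, restrict $\mu$ to a set where $v$ is constant. The $j$th marginal of $\gamma_j\mu$ then has a bounded density by Theorem 1, and the difference quotients of $\xi_\nu$ converge weakly in $L^2$ to $v_j\dot\xi$. The integral of the difference, divided by $\varepsilon^2$, therefore tends to
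$$\int\big(\nabla b_w\cdot v-\tfrac12\langle Av,v\rangle\big)\,d\mu .$$
Approximating the fields $A^\dagger\nabla b_w\,1_{\{|A^\dagger\nabla b_w|\le M\}}$ and letting $M\to\infty$, we see that the supremum of this expression over $v$ is at least $\frac12\Sigma_\mu(w)$. Together with (21), this proves (20).

In (i), take the multiplier given by $(M_c)$ for $w$. Then (20) yields $c'\ge c$, a contradiction. In (ii), if $w\ne0$, use (20) with $\bar c=0$ and the multiplier from the hypothesis. If $w=0$, use it with $\bar c=c$. In either case the right side is positive, while the left side is at most zero. $\square$

*Proof of Corollary 1.* Gronwall's inequality gives $\|x-\hat x\|_\infty\le CD(x,u)$ for small $D$. The assertions about $(\mathscr P)$ thus follow from Theorems 3 and 4. Quadratic growth for $(\mathscr P)$ clearly implies it for $(\mathscr P')$.

Conversely, suppose that $(\mathscr P)$ does not have quadratic growth. Take admissible processes with $D_\nu\to0$ and $F<D_\nu^2/\nu$. By density we may assume that $\bar w$ has a bounded control component. Apply Lemma 6 with $t_\nu=D_\nu^2/\sqrt\nu$. For large $\nu$ the new processes satisfy $G<0$ on $S^1$. Their cost is at most $o(D_\nu^2)$, and their distance from $(\hat x,\hat u)$ is $(1+o(1))D_\nu$. So $(\mathscr P')$ does not have quadratic growth either. $\square$

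## 5. APPLICATION TO THE DIAMETER OF A PLANE CURVE

Let $y\in\mathbb R^2$ consist of the first two state coordinates. Suppose that one component of $S$ is $\mathbb T^2$, with
$$g=\tfrac12|y(s)-y(t)|^2+\text{const},$$
and that all other components have $d_i=0$. This covers both a bound on the diameter and a cost that contains the squared diameter.

**Corollary 2.** *Assume (R1), and let the first two rows of $B(t)$ be linearly independent for all $t$. Suppose that $\hat y$ is injective on $\mathbb T$ with nowhere vanishing derivative. If $\mathbb T=[0,1]$, suppose also that neither $\hat y(0)$ nor $\hat y(1)$ is an end of a diameter. Then (R2), (R3) and (N2) hold. Hence Theorems 3 and 4 and Corollary 1 apply, whatever the set of diameters may be. For critical $w$,*
$$\Sigma_\mu(w)=\int_{\mathbb T^2}\frac{\partial_sb_w\,\partial_tb_w}{\dot{\hat y}(s)\cdot\dot{\hat y}(t)}\,d\mu(s,t).$$

*Proof.* The contact points in $\mathbb T^2$ are the diametral pairs, if this component is active, and they are interior. A diameter is orthogonal to the tangents at both of its ends. These tangents are therefore parallel, and $\partial_s\partial_ta=-\dot{\hat y}(s)\cdot\dot{\hat y}(t)\ne0$.

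There are only two possible positions for the other end of a diameter through $\hat y(r)$. They cannot both be occupied, since they are twice the diameter apart. By injectivity there is thus at most one contact at time $r$, up to the exchange of $s$ and $t$. Its vector $\gamma_j(z)B(r)$ is nonzero. This gives (R3) and (N2), and the formula is (17). $\square$

The first example shows that $\Sigma$ decides stability on a whole interval of parameters.

**Example 1.** Identify $\mathbb R^2$ with $\mathbb C$, and take the period to be $2\pi$. Let $\kappa>0$ and $0<f\le1$. With $\dot x=u$, minimize
$$\int_0^{2\pi}\Big(\tfrac12|u|^2+\tfrac\kappa2|x|^2-\tfrac{1+\kappa}2\operatorname{Im}(\bar xu)-f\,x\cdot e^{it}\Big)dt$$
over closed curves of diameter at most $2$. In terms of Fourier coefficients the cost is
$$\pi\sum_n(n-1)(n-\kappa)|x_n|^2-2\pi f\operatorname{Re}x_1 .$$

Consider $\hat x=e^{it}$. The direction $\xi=-\hat x$ serves as $\bar w$ in Corollary 1. Rescale the multipliers so that the cost has weight one. After symmetrization in $(s,t)$, the only multiplier is $\frac f4\,ds$ on the set $\{t=s+\pi\}$. Condition (4) holds with a positive constant for every $\rho$.

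A direction is critical exactly when $\xi_{1+l}=-\bar\xi_{1-l}$ for all even $l$. Let $\xi^e$ be the $\pi$-periodic part of $\xi$. For critical directions one finds, at the contact points, $\partial_sb_w=-\partial_tb_w=2e^{is}\cdot\dot\xi^e(s)$. Hence
$$\Omega=2\pi\sum_n(n-1)(n-\kappa)|\xi_n|^2+2\pi f\sum_{n\text{ odd}}|\xi_n|^2,\qquad\Sigma=f\int_0^{2\pi}(e^{is}\cdot\dot\xi^e)^2\,ds .$$

Both forms split over the pairs of frequencies $\{1+l,1-l\}$. For even $l$, the form $\Omega$ is positive on critical directions, because the two coefficients $(n-1)(n-\kappa)$ add up to $2l^2$. For odd $l\ge3$ it is positive when $\kappa<4$. For $l=1$,
$$\Omega+\Sigma=2\pi\big(\kappa|\xi_0|^2+(2+2f-\kappa)|\xi_2|^2\big).$$
So the circle has quadratic growth exactly when $\kappa<2+2f$. For $\kappa>2+2f$ it is not even a weak local minimizer. The classical form $\Omega$ alone is positive on the critical cone only for $\kappa<2$.

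The second example shows that Theorem 3 fails if both (N1) and (N2) are dropped, and that no other formula of second order can repair it.

**Example 2.** Let $\mathbb T=\mathbb R/\mathbb Z$, $x\in\mathbb R^3$, $\dot x=u$ and $\lambda\in\{0,1\}$. Minimize
$$J=\int_0^1\Big(\tfrac12|u|^2+\tfrac12(x_1^2+x_2^2-x_3^2)-x_1-x_2\Big)dt$$
subject to
$$x_1(s)+x_2(t)+2\lambda(t-s)^3x_3(s)-(t-s)^6\le0\qquad\text{for }|t-s|\le\tfrac14 .$$
At $\hat x=0$ the contact set is the diagonal. Conditions (R1)–(R3) and the independence part of (N2) hold. The twist condition and (N1) fail.

For $\lambda=0$, the constant curves $(0,0,\varepsilon)$ are feasible and have negative cost. So $\hat x$ is not a local minimizer.

For $\lambda=1$, let $x$ be feasible and close to $0$, and let $\bar x_3$ be the mean of $x_3$. Choose $h$ with $h^3=\bar x_3$, and integrate the constraint along $t=s+h$. This gives $\int(x_1+x_2)\,dt\le-\bar x_3^2$. By Wirtinger's inequality,
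$$J\ge\tfrac12\int_0^1\big(|\dot x|^2+x_1^2+x_2^2-x_3^2\big)dt+\bar x_3^2\ge c\|x\|_{H^1}^2$$
for some $c>0$. Thus quadratic growth holds, although the critical direction $\xi=(0,0,1)$ has $\Omega_\mu<0$ and $\Sigma_\mu=0$.

The two problems have the same cost, and their constraint functions have the same derivatives up to order two at all points over the contact set. These derivatives therefore cannot determine optimality without a nondegeneracy assumption.

## REFERENCES

1. J. F. Bonnans, R. Cominetti, and A. Shapiro, *Second order optimality conditions based on parabolic second order tangent sets*, SIAM J. Optim. **9** (1999), 466–492.
2. J. F. Bonnans, X. Dupuis, and L. Pfeiffer, *Second-order necessary conditions in Pontryagin form for optimal control problems*, SIAM J. Control Optim. **52** (2014), 3887–3916.
3. J. F. Bonnans, X. Dupuis, and L. Pfeiffer, *Second-order sufficient conditions for strong solutions to optimal control problems*, ESAIM Control Optim. Calc. Var. **20** (2014), 704–724.
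4. J. F. Bonnans and A. Hermant, *No-gap second-order optimality conditions for optimal control problems with a single state constraint and control*, Math. Program. **117** (2009), 21–50.
5. J. F. Bonnans and A. Hermant, *Second-order analysis for optimal control problems with pure state constraints and mixed control-state constraints*, Ann. Inst. H. Poincaré Anal. Non Linéaire **26** (2009), 561–598.
6. J. Cantarella, J. H. G. Fu, R. Kusner, J. M. Sullivan, and N. C. Wrinkle, *Criticality for the Gehring link problem*, Geom. Topol. **10** (2006), 2055–2116.
7. G. Carlier, *On a class of multidimensional optimal transportation problems*, J. Convex Anal. **10** (2003), 517–529.
8. C. Christof and G. Wachsmuth, *No-gap second-order conditions via a directional curvature functional*, SIAM J. Optim. **28** (2018), 2097–2130.
9. W. W. Hager, *Lipschitz continuity for constrained processes*, SIAM J. Control Optim. **17** (1979), 321–338.
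10. H. Kawasaki, *An envelope-like effect of infinitely many inequality constraints on second-order necessary conditions for minimization problems*, Math. Programming **41** (1988), 73–96.
11. E. S. Levitin, A. A. Milyutin, and N. P. Osmolovskii, *Higher order conditions for a local minimum in problems with constraints*, Uspehi Mat. Nauk **33** (1978), 85–148.
12. F. Mignot, *Contrôle dans les inéquations variationelles elliptiques*, J. Funct. Anal. **22** (1976), 130–185.
13. Zs. Páles and V. Zeidan, *First- and second-order necessary conditions for control problems with constraints*, Trans. Amer. Math. Soc. **346** (1994), 421–453.
14. B. Pass, *On the local structure of optimal measures in the multi-marginal optimal transportation problem*, Calc. Var. Partial Differential Equations **43** (2012), 529–536.
15. G. Peyré, C. Poon, and O. Tron, *Second-order geometry of optimal transport: cost identifiability and stability*, arXiv:2604.22670.
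16. F. Schuricht and H. von der Mosel, *Euler–Lagrange equations for nonlinearly elastic rods with self-contact*, Arch. Ration. Mech. Anal. **168** (2003), 35–82.
17. G. Wachsmuth, *No-gap second-order conditions under n-polyhedric constraints and finitely many nonlinear constraints*, arXiv:1902.07750.
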